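\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Gradient measurements exponentially reduce the excess energy of variational optimization for every local interaction in a random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Napp showed that gradient measurements can outperform energy measurements in a black-box model of variational quantum algorithms. The qubits in their example do not interact, and their separation concerns algorithms that never leave the vicinity of the optimum. We ask how far from the optimum an unrestricted algorithm has to go, and whether the answer depends on the interactions. To make this precise, we charge each query the excess energy of its trial state. We consider an arbitrary known interaction of bounded local strength on $n$ qubits, placed in a random field with one hidden component per qubit. Gradient measurements reach precision $\epsilon$ at a total charge of $O(n^2\log^3(n/\epsilon))$, while every strategy based on energy measurements pays $\Omega(n^3/\epsilon)$. We also determine the query complexity, which is $\Theta(n^3/\epsilon)$ with energy measurements and $\Theta(n^2/\epsilon)$ with derivatives of first or higher order. Both the upper and the lower bounds hold for each interaction separately. They assume no spectral gap, no decay of correlations and no convexity of the landscape, and they apply equally to optimization over all states, product states or tensor network states.
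\end{abstract}

\section{Introduction}

\subsection{Variational algorithms near the optimum}

A variational algorithm looks for a low-energy state of an observable $H$ by making simple measurements on a sequence of trial states. Harrow and Napp \cite{HN} modeled the quantum device by a sampling oracle. A \emph{zeroth-order} query returns a one-shot estimate of the energy of a trial state. A \emph{first-order} query returns a one-shot estimate of a derivative of that energy. For a family $\mathcal{H}_n^\epsilon$ of $n$ independent qubits in slightly tilted fields, they proved that the first-order query complexity is $\Theta(n^2/\epsilon)$. They also proved that zeroth-order algorithms need $\Omega(n^3/\epsilon^2)$ queries, provided that all trial states are within $O(\epsilon)$ of optimal.

The proviso matters. Parameter-shift rules \cite{MNKF} obtain a derivative from two energies, at the price of using trial states far from the current one. This suggests that the real benefit of a gradient measurement is that one can learn without leaving the optimum. We therefore replace the restriction by a cost. The \emph{total excess energy} of a run is the sum, over all queries, of the amount by which the energy of the trial state exceeds the minimum. In the language of online learning, it is the regret.

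How much excess energy must an algorithm spend, and how does this depend on the physics of $H$? One might expect a strong dependence. The $1/\epsilon$ rate in \cite{HN} comes from strong convexity, which fails near a level crossing. The lower bound in \cite{HN} uses the fact that all low-energy states look alike, which fails in a landscape with many valleys. We show that in a random field neither failure affects the dependence on $\epsilon$, up to logarithms.

\subsection{Summary of results}

\subsubsection*{Setting}
We add to the observables of \cite{HN} an arbitrary interaction $V$ whose strength at each qubit is at most a constant $J$, and we draw the on-site fields from a continuous distribution. As in \cite{HN}, one field component per qubit is hidden and the rest of $H$ is known. Since $J$ is arbitrary, the fields may be weak compared with the interaction. For example, $V$ may be a frustrated magnet, a diluted spin glass or the Hamiltonian of a quantum LDPC code. Implicit constants depend only on $J$.

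\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Oracle & Queries & Excess energy, lower bound & Excess energy, upper bound\\
\midrule
Zeroth-order & $\Theta(n^3/\epsilon)$ & $\Omega(n^3/\epsilon)$ & $O(n^4/\epsilon)$\\
First-order & $\Theta(n^2/\epsilon)$ & $\Omega(n^2\log(n/\epsilon))$ & $O(n^2\log^3(n/\epsilon))$\\
All orders & $\Theta(n^2/\epsilon)$ & $\Omega(n^2\log(n/\epsilon))$ & $O(n^2\log^3(n/\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching precision $\epsilon$ with probability $2/3$. Every entry holds for every interaction of bounded strength.}
\end{table}

\subsubsection*{Separation in excess energy}

\begin{theorem}[Informal]
For every $V$, a first-order algorithm reaches precision $\epsilon$ with total excess energy $O(n^2\log^3(n/\epsilon))$. It makes $O(n^2\log(n/\epsilon)/\epsilon)$ queries, at only $O(\log(n/\epsilon))$ distinct trial states.
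\end{theorem}

\begin{theorem}[Informal]
For every $V$, each zeroth-order algorithm that reaches precision $\epsilon$ spends total excess energy $\Omega(n^3/\epsilon)$, however many queries it makes.
\end{theorem}

As a function of the number of bits of precision, the first cost is polynomial and the second is exponential. We also show that, given a warm start, the vicinity separation of \cite{HN} holds for every $V$, up to one logarithm in the upper bound.

\subsubsection*{Query complexity}

\begin{theorem}[Informal]
For every $V$, the optimal number of queries is $\Theta(n^3/\epsilon)$ at zeroth order and $\Theta(n^2/\epsilon)$ at every higher order.
\end{theorem}

Three effects of the random field take the place of a gap. The optimal state responds boundedly to the hidden field on average (Lemma \ref{lem:smooth}). It is rarely unpolarized in the plane orthogonal to that field, so the field exerts a measurable torque (Lemma \ref{lem:anti}). Finally, the energy grows quadratically with the distance from the optimal magnetization profile, even across distant valleys (Lemma \ref{lem:growth}).

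These are oracle bounds, and classical computation is free. Our algorithms minimize known Hamiltonians over the trial states, which is hard in general. Also, excess energy is a property of the trial states. It does not count the disturbance caused by measuring them.

\subsection{Related work}

The oracle, the form of the hidden field, and the coin-flip observation used in Section \ref{sec:general} come from \cite{HN}. Later convergence guarantees assume a Polyak--{\L}ojasiewicz inequality \cite{Sweke} or depend on the spectral gap \cite{YCW}. Particular derivative estimators are compared in \cite{MBK}. Bandit methods have been applied to variational algorithms \cite{WJCD}, and regret has been studied in state tomography \cite{LTT}. We know of no published separation between zeroth- and first-order queries that covers arbitrary interactions.

Classically, our zeroth-order problem is a linear bandit. The principle that information must be paid for in regret underlies the lower bounds for the sphere \cite{RT} and for quadratic functions \cite{Shamir}. Logarithmic regret is known under full information when the action set is curved \cite{HLGS}, and logarithmic Bayesian regret is known for finite action sets in terms of their gaps \cite{AKKCS}. Our action set is determined by a many-body Hamiltonian, and we assume nothing about its curvature or gaps. Our main algorithm is a form of Thompson sampling \cite{Thompson}. As in \cite{RVR}, we use the fact that a posterior sample has the law of the true parameter.

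Randomizing the fields follows the idea of smoothed analysis \cite{ST}, which was recently applied to Hamiltonian learning \cite{GMCCH}. Lemma \ref{lem:smooth} is a version of the stability estimate for perturbed linear optimization \cite{KV,ALST}. It is related in spirit to the rounding of phase transitions by disorder \cite{GAL}. Lemma \ref{lem:growth} is a continuous relative of the isolation lemma \cite{MVV}, and its proof adapts the contact-set argument behind Jensen's lemma \cite[Lemma A.3]{CIL}. Commutator expectations were used to recover Hamiltonian coefficients in \cite{BAL}.

\subsection{Organization}
Section \ref{sec:prelim} collects standard tools, and Section \ref{sec:model} defines the problem. The algorithms are in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

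\subsection{Conventions and notation}
We write $\ev{A}_\psi=\langle\psi|A|\psi\rangle$, and $|\cdot|$ denotes the Euclidean norm of a real vector. For a Pauli string $P$, we write $|P|$ for its weight and $j\in P$ if it acts on qubit $j$. We set
\[
M_j=(X_j+Z_j)/\sqrt2,\qquad D_j=(X_j-Z_j)/\sqrt2 .
\]
The operators $M_j,Y_j,D_j$ measure spin along three orthogonal axes. Relative entropy $\mathrm{KL}$ is measured in nats.

\subsection{Requisite results from probability}
We use the following standard facts \cite{CT,BLM}.
\begin{itemize}
\item[(F1)] Two $\pm a$-valued variables with means $m,m'$ have relative entropy at most $(m-m')^2/(a^2-m'^2)$.
\item[(F2)] Suppose two experiments $\mathbb P,\mathbb Q$ with boundedly many queries differ only in how queries are answered. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the $\mathbb P$-expectation of the sum of the relative entropies of the answers. For any event $S$, it is at least $\mathbb P(S)\ln(1/\mathbb Q(S))-\ln 2$.
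\item[(F3)] (McDiarmid.) If a function of $n$ independent variables changes by at most $a$ when one variable changes, then it falls $t$ below its mean with probability at most $e^{-2t^2/(na^2)}$.
\item[(F4)] (Symmetrization and contraction.) Let $(y_t,v_t)\in[-B,B]\times\R^n$ be independent bounded random pairs, and let $\varepsilon_t$ be independent uniform signs. For convex $\Phi$,
\[
\E\,\Phi\Big(\sum_t(y_tv_t-\E y_tv_t)\Big)\le \E\,\Phi\Big(2B\sum_t\varepsilon_tv_t\Big).
\]
\item[(F5)] A ball of radius $R$ in $\R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$.
\end{itemize}

Let $p$ be a density with mean $\mu$ on a bounded open interval $(a,b)$. Put
\[
\tau(t)=\int_t^b(v-\mu)p(v)\,dv=\int_a^t(\mu-v)p(v)\,dv .
\]
We call $p$ \emph{$\kappa$-narrow} if $\tau\le p/\kappa$ on $(a,b)$. The next lemma is a known bound on Stein kernels (see \cite{Saumard}).

\begin{lemma}\label{lem:narrow}
If $-(\ln p)''\ge\kappa$, then $p$ is $\kappa$-narrow. The uniform density on an interval of length $\ell$ is $(8/\ell^2)$-narrow. If $p$ is $\kappa$-narrow and $\xi$ is bounded and nondecreasing, then
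\[
\int(t-\mu)\xi(t)p(t)\,dt\le\frac1\kappa\int_{(a,b)}p\,d\xi .
\]
\end{lemma}
\begin{proof}
Fix $t$ and put $m=t+(\ln p)'(t)/\kappa$. Then $\kappa(v-m)p(v)\le-p'(v)$ for $v\ge t$, and $\kappa(m-v)p(v)\le p'(v)$ for $v\le t$. If $\mu\ge m$, integrate the first inequality over $(t,b)$. Otherwise integrate the second over $(a,t)$. In both cases $\kappa\tau(t)\le p(t)$. For the uniform density, $\tau\le\ell/8$. For the last claim, integration by parts shows that the left side equals $\int_{(a,b)}\tau\,d\xi$.
\end{proof}

\section{Black-box formulation}\label{sec:model}

\subsection{Objective observables and trial states}

\begin{definition}
An \emph{interaction of strength at most $J$} is a real combination $V=\sum_P\alpha_PP$ of Pauli strings of weight at least two, with $\sum_{P\ni j}|P||\alpha_P|\le J$ for every $j$. The objective observable is
\[
H_{h,u}=V-\sum_{j=1}^n\big(h_j^MM_j+h_j^YY_j+u_jD_j\big),
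\]
where the $h_j=(h^M_j,h^Y_j)\in[2,3]\times[0,1]$ and the $u_j\in[-1,1]$ are independent and uniform. The algorithm is told $V$ and $h$, but not $u$.
\end{definition}

The observables in $\mathcal H_n^\epsilon$ have the same form, with $V=0$, $h_j=(\cos\delta,0)$ and $u_j=\pm\sin\delta$. Put $L=J+6$. From now on $\alpha_P$ denotes a Pauli coefficient of $H_{h,u}$. The coefficients of $-X_j$ and $-Z_j$ are $(h_j^M\pm u_j)/\sqrt2$. They are positive, and their sum does not depend on $u$. In particular,
\begin{equation}\label{eq:L}
\sum_{P\ni j}|P||\alpha_P|\le L\quad\text{for every }j .
\end{equation}

\begin{definition}
A nonempty compact set $\cS$ of pure states is \emph{admissible} if it is closed under applying an invertible single-qubit operator and normalizing.
\end{definition}

Examples are the set of all states, the set of product states, and the closure of the set of tensor network states with a given graph and bond dimension. Every admissible set contains all product states, because single-qubit projectors are limits of invertible operators. We fix an admissible $\cS$, and all trial states and outputs belong to it.

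For all real $h,u$ and all $\psi\in\cS$, define
\[
F(h,u)=-\min_{\phi\in\cS}\ev{H_{h,u}}_\phi,\qquad \Delta_{h,u}(\psi)=\ev{H_{h,u}}_\psi+F(h,u)\ge0 .
\]
We call $\Delta$ the \emph{excess energy}. The function $F$ is convex. Fix a measurable choice of minimizer $\psi_{h,u}$. We usually suppress $h$. Write
\[
x(\psi)=(\ev{D_j}_\psi)_{j\le n},\qquad x(u)=x(\psi_u),\qquad r_j(\psi)=(\ev{M_j}_\psi,\ev{Y_j}_\psi).
\]
The definitions give
\begin{equation}\label{eq:breg}
0\le\Delta_u(\psi_w)=F(u)-F(w)+(w-u)\cdot x(w),
\end{equation}
and hence
\begin{equation}\label{eq:mono}
(w-u)\cdot(x(w)-x(u))=\Delta_u(\psi_w)+\Delta_w(\psi_u)\ge0 .
\end{equation}
Thus $x_j(u)\in[-1,1]$ is nondecreasing in $u_j$.

\subsection{The sampling oracle}\label{sec:oracle}
We use the oracle of \cite{HN} unchanged. A query specifies a parameterized state, a parameter value and a partial derivative of the energy. The state at that parameter value is the trial state. The oracle expands the derivative in the Pauli terms of $H$ and of the pulse generators, and it drops the terms that vanish because of disjoint supports. It picks a remaining term with probability proportional to the magnitude of its coefficient, measures it once, and returns the rescaled outcome. We need two special cases.

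A zeroth-order query at $\psi$ returns $\pm E$ with mean $\ev{H_u}_\psi$, where $E=\sum_P|\alpha_P|$. The number $E$ does not depend on $u$, and $2\sqrt2\,n\le E\le Ln$. Moreover,
\[
E-\|H_u\|\ge\sum_j\Big(\sqrt2\,h_j^M-\sqrt{(h_j^M)^2+1}\Big)\ge0.59\,n .
\]
By (F1), if we shift the mean by $\eta$ with $|\eta|\le0.2n$, then
\begin{equation}\label{eq:kl0}
\mathrm{KL}(\text{true answer}\,\|\,\text{shifted answer})\le\frac{\eta^2}{0.39n\cdot E}\le\frac{\eta^2}{n^2}.
\end{equation}

Next let $Q_j$ be a Pauli operator on qubit $j$. A first-order query for $e^{-\ii\theta Q_j/2}\psi$ at $\theta=0$ returns $\pm\Gamma_j$, where $\Gamma_j=\sum_{P\ni j}|\alpha_P|\le L$ does not depend on $u$. Its mean is
\begin{equation}\label{eq:torque}
g_j=\tfrac{\ii}{2}\ev{[Q_j,H_u]}_\psi=\beta_j-s_ju_j,\qquad s_j=\tfrac{\ii}{2}\ev{[Q_j,D_j]}_\psi ,
\end{equation}
where $\beta_j$ and $s_j$ are determined by $\psi,V,h$, and $|\beta_j|\le L$. Taking $Q_j=Y_j$ gives $s_j=\ev{M_j}_\psi$. Taking $Q_j=X_j$ gives $s_j=-\ev{Y_j}_\psi/\sqrt2$. We always make the choice with the larger $|s_j|$, so that
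\begin{equation}\label{eq:slope}
s_j^2\ge|r_j(\psi)|^2/3 .
\end{equation}
We call this the \emph{torque query} on qubit $j$ at $\psi$.

\subsection{Query complexity and excess energy}

\begin{definition}
An \emph{$(\epsilon,T,W)$-algorithm} is one for which the following hold together with probability at least $2/3$, over $h$, $u$ and the run. It halts after at most $T$ queries. Its trial states, counted once per query, satisfy $\sum_t\Delta_u(\psi_t)\le W$. Its output $\phi$ satisfies $\Delta_u(\phi)\le\epsilon$. We allow $T=\infty$ or $W=\infty$.
\end{definition}

We fix the constants
\[
\gamma=\frac1{864L},\qquad K=240\,L^{1/2}\gamma^{-5/2},\qquad c_1=\frac1{400K^2},
\]
which we have not tried to optimize. In \cite{HN} the hidden field is known in advance to accuracy $\Theta(\sqrt{\epsilon/n})$, which is what makes vicinity algorithms possible. We use the following counterpart. For $\epsilon\le c_1n$, put $\ell=2/\lfloor 2\sqrt{n/\epsilon}/K\rfloor$, so that
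\begin{equation}\label{eq:ell}
K\sqrt{\epsilon/n}\le\ell\le2K\sqrt{\epsilon/n}\le0.1 .
\end{equation}
Divide $[-1,1]^n$ into cubes of side $\ell$. An algorithm has a \emph{warm start} if it is told the cube $\mathcal C$ that contains $u$.

\medskip\noindent\textbf{Standing assumptions.} In all formal theorems, $V$ is any interaction of strength at most $J$, the set $\cS$ is any admissible set, $n$ is larger than a constant depending only on $J$, and $0<\epsilon\le c_1^2n$.

\section{General upper bounds without convexity}\label{sec:upper}

\begin{theorem}[Query upper bounds]\label{thm:queries}
There is a first-order $(\epsilon,O(n^2/\epsilon),\infty)$-algorithm. There is a zeroth-order $(\epsilon,O(n^3/\epsilon),O(n^4/\epsilon))$-algorithm.
\end{theorem}

\begin{theorem}[First-order upper bound on excess energy]\label{thm:cold}
There is a first-order $(\epsilon,T,W)$-algorithm with
\[
T=O\Big(\frac{n^2}{\epsilon}\log\frac n\epsilon\Big),\qquad W=O\Big(n^2\log^3\frac n\epsilon\Big).
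\]
Given a warm start, the same bounds can be met with a single trial state, whose excess energy on the success event is $O(\epsilon)$.
\end{theorem}

\subsection{Response of the optimal state to a field}

The magnetization $x_j$ may jump as $u_j$ varies, but it is bounded. This limits its average response.

\begin{lemma}\label{lem:smooth}
Let $z\in\R^n$ be bounded and independent of $(h,u)$, with independent mean-zero coordinates. Then
\[
\E[F(u+z)-F(u)]\le\E[z\cdot x(u+z)]\le\E|z|^2 .
\]
\end{lemma}
\begin{proof}
The first inequality is \eqref{eq:breg}. For the second, fix everything except $u_j$ and $z_j$, and write $x_j(u+z)=\xi(u_j+z_j)$. Since $|\xi|\le1$ and $u_j$ has density $1/2$, we have $|\E_{u_j}\xi(u_j+z_j)-\E_{u_j}\xi(u_j)|\le|z_j|$. The term $\E_{u_j}\xi(u_j)$ does not depend on $z_j$. Hence $\E[z_jx_j(u+z)]\le\E z_j^2$.
\end{proof}

Locality gives a bound in the opposite direction. The proof is a version of the familiar double-commutator bound on a susceptibility.

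\begin{lemma}\label{lem:response}
Let $(h,u)$ lie in the support of the field distribution, let $\hat e\in\R^2$ be a unit vector, and let $|t|\le2$. Put $a=\hat e\cdot r_j(\psi_{h,u})$, and obtain $h'$ from $h$ by adding $t\hat e$ to $h_j$. Then
\[
F(h',u)\ge F(h,u)+ta+\frac{t^2(1-a^2)^2}{3L}.
\]
\end{lemma}
\begin{proof}
Let $\psi=\psi_{h,u}$, $A=\hat e\cdot(M_j,Y_j)$ and $\tilde H=H_{h,u}+F(h,u)$. Then $A^2=I$ and $\ev{\tilde H}_\psi=0$. For $|\eta|<1$ the state $\phi=(I+\eta A)\psi/\sqrt N$ lies in $\cS$, where $N=1+2\eta a+\eta^2$. Therefore
\[
0\le N\ev{\tilde H}_\phi=\eta\ev{A\tilde H+\tilde HA}_\psi+\eta^2\ev{A\tilde HA}_\psi .
\]
This holds for both signs of $\eta$, so the linear term vanishes. Only terms acting on qubit $j$ contribute to $A\tilde HA-\tilde H$, so $\ev{A\tilde HA}_\psi\le2L$. A direct calculation gives $N(\ev{A}_\phi-a)=2\eta(1-a^2)$. Using $\phi$ as a candidate for $H_{h',u}=H_{h,u}-tA$, we obtain
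\[
F(h',u)\ge F(h,u)+ta+\frac{2\eta t(1-a^2)-2L\eta^2}{N}.
\]
Take $\eta=t(1-a^2)/(2L)$. Then $|\eta|\le1/6$, so $N\le3/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:anti}
For every $j$ and every $\delta>0$, we have $\Pr[\,|r_j(\psi_{h,u})|\le\delta\,]\le36L^2\delta^2$.
\end{lemma}
\begin{proof}
We may assume $\delta\le1/2$. Fix everything except $h_j$. Suppose two values of $h_j$ at distance $t\le\sqrt2$ both give $|r_j|\le\delta$. Apply Lemma \ref{lem:response} from each value to the other, and add the two inequalities. This gives
\[
0\ge-2t\delta+\frac{2t^2(3/4)^2}{3L},
\]
so $t\le6L\delta$. The set of such values therefore lies in a square of side $6L\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:queries}: plug-in estimates}

Both algorithms form an unbiased estimate $\hat u=\sum_ty_tv_t$ of $u$, with $|y_t|\le B$, and output $\psi_{\hat u}$.

The first-order algorithm uses the product state with all $\ev{M_j}=1$, for which $s_j=1$. It makes $N$ torque queries on each qubit. For an answer $o_t$ on qubit $j$, it sets $y_t=\beta_j-o_t$ and lets $v_t$ be the $j$th unit vector divided by $N$. Here $B=2L$.

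The zeroth-order algorithm makes $T$ queries. For each one it draws a uniform $\xi_t\in\{\pm1\}^n$ and uses the product state $\psi_t$ with $x(\psi_t)=\xi_t$. For an answer $o_t$, it sets $y_t=\ev{V}_{\psi_t}-o_t$ and $v_t=\xi_t/T$. Given $\xi_t$, the mean of $y_t$ is $u\cdot\xi_t$, so $\hat u$ is unbiased. Here $B=2Ln$.

Write $\hat u=u+q$. Two uses of \eqref{eq:breg} give
\[
\Delta_u(\psi_{\hat u})=F(u)-F(u+q)+q\cdot x(u+q)\le F(u)-2F(u+q)+F(u+2q).
\]
Jensen's inequality gives $\E F(u+q)\ge\E F(u)$. Applying (F4) conditionally on $(h,u)$ gives $\E F(u+2q)\le\E F(u+z)$, where $z=4B\sum_t\varepsilon_tv_t$. For both algorithms $z$ satisfies the hypotheses of Lemma \ref{lem:smooth}. Hence
\[
\E\,\Delta_u(\psi_{\hat u})\le16B^2\sum_t|v_t|^2 .
\]
This equals $64L^2n/N$ in the first case and $64L^2n^3/T$ in the second. Choose $N$ or $T$ to make it at most $\epsilon/3$, and apply Markov's inequality. The bound $O(n^4/\epsilon)$ on excess energy follows from $\Delta\le2Ln$. \qed

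\subsection{Proof of Theorem \ref{thm:cold}: torque measurements at posterior samples}

Put $\kappa_k=2^k$ and $m=\lceil\log_2(24n/\epsilon)\rceil$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\underline{\textbf{Posterior sampling with torque queries.}}

\smallskip
For $k=1,\dots,m$:
\begin{enumerate}
\item Draw $\tilde u$ from the current posterior of $u$, and set $\psi^{(k)}=\psi_{h,\tilde u}$.
\item For each qubit $j$, compute $r_j=r_j(\psi^{(k)})$. If $36L^2|r_j|^2<1/\kappa_k$, skip the qubit. Otherwise make $\lceil12L^2\kappa_k/|r_j|^2\rceil$ torque queries on it at $\psi^{(k)}$.
\end{enumerate}
Perform Step 1 once more, and output the resulting state $\psi^{(m+1)}$.
}}
\begin{center}Algorithm 1: first-order optimization with small excess energy.\end{center}

Each pair $(h,\tilde u)$ has the same law as $(h,u)$. So Lemma \ref{lem:anti} applies to every $\psi^{(k)}$, and a given qubit is skipped in round $k$ with probability at most $1/\kappa_k$.

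\begin{lemma}\label{lem:round}
For $0\le k\le m$, we have $\E\,\Delta_u(\psi^{(k+1)})\le2n/\kappa_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:torque}, an answer on qubit $j$ multiplies the posterior density by a factor proportional to $\Gamma_j\pm(\beta_j-s_ju_j)$. The algorithm's own random choices contribute factors that do not depend on $u$. The posterior after round $k$ is therefore a product $p(u)=\prod_jp_j(u_j)$.

Each factor is affine in $u_j$ and takes values in $[0,2L]$. By \eqref{eq:slope}, it adds at least $s_j^2/(4L^2)\ge|r_j|^2/(12L^2)$ to $-(\ln p_j)''$, whatever the outcome. By Lemma \ref{lem:narrow}, $p_j$ is $\kappa_k$-narrow unless qubit $j$ was skipped in round $k$.

Given the history, $u$ and the next sample $\tilde u$ are independent with law $p$. Let $\mu$ be the mean of $p$. By \eqref{eq:breg},
\begin{equation}\label{eq:cov}
\E[\Delta_u(\psi_{\tilde u})\mid\text{history}]=\sum_j\int(u_j-\mu_j)\,x_j(u)\,p(u)\,du .
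\end{equation}
Each summand is at most $1$, which settles the case $k=0$. If $p_j$ is $\kappa_k$-narrow, then Lemma \ref{lem:narrow} bounds the $j$th summand by $\kappa_k^{-1}\int p\,d\nu_j$. Here $\nu_j$ is the measure on $(-1,1)^n$ obtained by taking the Stieltjes measure of $x_j$ in the variable $u_j$ and integrating over the other coordinates. It depends on $h$ but not on the rest of the history, and its total mass is at most $2\cdot2^{n-1}$.

The measure $\nu_j$ may be singular, so we need a pointwise statement about $p$. For every fixed $v\in(-1,1)^n$, Bayes' rule says that $2^np(v)$ is the likelihood of the history under $u=v$, divided by its marginal likelihood. Hence $\E[p(v)\mid h]\le2^{-n}$, and so $\E\int p\,d\nu_j\le1$. The $j$th summand thus has expectation at most $1/\kappa_k+\Pr[j\text{ is skipped}]\le2/\kappa_k$.
\end{proof}

Let $N_k$ be the number of queries in round $k$. By Lemma \ref{lem:anti}, the variable $\chi=1/(36L^2|r_j|^2)$ satisfies $\Pr[\chi\ge t]\le1/t$. Hence $\E[\chi\mathbf 1_{\chi\le\kappa_k}]\le1+\ln\kappa_k$, and $\E N_k=O(nk\kappa_k)$. Together with Lemma \ref{lem:round}, this gives
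\begin{align*}
\E\,\Delta_u(\psi^{(m+1)})&\le\epsilon/12, & \E\sum_{k\le m}N_k&=O(mn^2/\epsilon),\\
\E\sum_{k\le m}N_k/\kappa_k&=O(nm^2), & \E\sum_{k\le m}\kappa_k\Delta_u(\psi^{(k)})&\le4nm .
\end{align*}
With probability at least $2/3$, none of these four variables exceeds twelve times its mean. In that case the total excess energy is
\[
\sum_kN_k\Delta_u(\psi^{(k)})\le\Big(\sum_k\frac{N_k}{\kappa_k}\Big)\Big(\sum_k\kappa_k\Delta_u(\psi^{(k)})\Big)=O(n^2m^3).
\]

Given a warm start, run round $m$ only. The initial posterior is uniform on $\mathcal C$, so its factors are $(8/\ell^2)$-narrow. The argument following \eqref{eq:cov} gives $\E\,\Delta_u(\psi^{(m)})\le n\ell^2/8=O(\epsilon)$. The bounds on $\E N_m$ and on the output are unchanged, and Markov's inequality finishes the proof as before. \qed

\section{Oracle separation for every interaction}\label{sec:lower}

\begin{theorem}[Zeroth-order lower bound]\label{thm:zero}
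Every zeroth-order $(\epsilon,T,W)$-algorithm, even with a warm start, has $W=\Omega(n^3/\epsilon)$ and $T=\Omega(n^3/\epsilon)$.
\end{theorem}

\begin{theorem}[General lower bound]\label{thm:general}
Every $(\epsilon,T,W)$-algorithm with queries of any order, even with a warm start, has $T=\Omega(n^2/\epsilon)$. Without a warm start, it also has $W=\Omega(n^2\log(n/\epsilon))$.
\end{theorem}

If all trial states have excess energy $O(\epsilon)$, then $W=O(T\epsilon)$. Theorems \ref{thm:cold} and \ref{thm:zero} therefore extend the separation of \cite{HN} to every interaction.

\begin{corollary}[Vicinity algorithms]
Consider algorithms with a warm start whose trial states, on the success event, all have excess energy at most $C\epsilon$, where $C$ is a sufficiently large constant depending on $J$. At first order, $O(n^2\log(n/\epsilon)/\epsilon)$ queries suffice. At zeroth order, $\Omega(n^3/\epsilon^2)$ queries are necessary.
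\end{corollary}

The argument of \cite{HN} reduces learning to optimization and then bounds the information in one answer. We follow this plan, but interactions create three difficulties. The optimum is not explicit, so it is unclear that a good output says anything about $u$. A low-energy state may be far from the optimum. Finally, the minimum energy now depends on $u$, so even a query at the exact optimum is informative. The next three subsections handle these in turn. Until the last paragraph of this section we use only $\epsilon\le c_1n$.

\subsection{A good state determines many hidden coordinates}

Let $\bar h$ have all entries equal to $(5/2,1/2)$, and define the event
\[
\mathcal G=\{F(h,u)\ge F(\bar h,u)+3\gamma n\}.
\]

\begin{lemma}\label{lem:G}
We have $\Pr[\mathcal G]\ge1-e^{-\gamma^2n}\ge29/30$.
\end{lemma}
\begin{proof}
Fix $u$ and all entries of $h$ except $h_j$. Write $h_j=\bar h_j+v$, where $v=t\hat e$ is uniform on $[-1/2,1/2]^2$. Apply Lemma \ref{lem:response} at $h_j=\bar h_j$, and let $r$ be the value of $r_j$ there. The linear term $v\cdot r$ has mean zero. If $\hat e_\perp$ is a unit vector orthogonal to $r$, then $1-a^2\ge(\hat e\cdot\hat e_\perp)^2$. Since $t^2\le1/2$,
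\[
\E\,t^2(1-a^2)^2\ge2\,\E(v\cdot\hat e_\perp)^4\ge2\,(1/12)^2 .
\]
So replacing $\bar h_j$ by a random $h_j$ raises the mean of $F$ by at least $1/(216L)=4\gamma$. Doing this for each $j$ in turn gives $\E_hF(h,u)\ge F(\bar h,u)+4\gamma n$. Changing one $h_j$ changes $F$ by at most $\sqrt2$, and (F3) completes the proof.
\end{proof}

Put $d=\lceil\gamma n\rceil-1\ge\gamma n/2$ and $R^2=6L\epsilon/\gamma^2$.

\begin{lemma}\label{lem:pin}
To each $h$ and $\phi\in\cS$ one can assign a set $I$ of $d+1$ qubits and numbers $(\hat u_j)_{j\in I}$ with the following property. If $(h,u)\in\mathcal G$ and $\Delta_u(\phi)\le\epsilon$, then $\sum_{j\in I}(u_j-\hat u_j)^2\le R^2$.
\end{lemma}
\begin{proof}
Let $I$ consist of the first $d+1$ qubits with $|r_j(\phi)|\ge\gamma$. Put $\hat u_j=\beta_j/s_j$, using \eqref{eq:torque} at the state $\phi$. If there are too few such qubits, make an arbitrary assignment.

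Suppose now that $(h,u)\in\mathcal G$ and $\Delta_u(\phi)\le\epsilon$. Since $|h_j-\bar h_j|\le1$,
\[
F(h,u)-\epsilon\le-\ev{H_{h,u}}_\phi\le F(\bar h,u)+\sum_j|r_j(\phi)| .
\]
As $\epsilon\le\gamma n$, this gives $\sum_j|r_j(\phi)|\ge2\gamma n$. Each term is at most $1$, so at least $\gamma n$ qubits have $|r_j(\phi)|\ge\gamma$. The assignment was therefore not the arbitrary one.

For $\theta\in\R^n$, let $G=\sum_j\theta_jQ_j/2$, and let $f(t)$ be the energy of $e^{-\ii tG}\phi\in\cS$. Then $f'(0)=\theta\cdot g$. By Cauchy--Schwarz and \eqref{eq:L},
\[
|f''(t)|\le\|[G,[G,H_u]]\|\le\sum_P|\alpha_P|\Big(\sum_{j\in P}|\theta_j|\Big)^2\le L|\theta|^2 .
\]
The choice $\theta=-g/L$ and $t=1$ lowers the energy by at least $|g|^2/(2L)$. Hence $|g|^2\le2L\epsilon$. For $j\in I$, equations \eqref{eq:torque} and \eqref{eq:slope} give $g_j^2\ge\gamma^2(u_j-\hat u_j)^2/3$.
\end{proof}

\subsection{Quadratic growth of the energy}

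\begin{lemma}\label{lem:growth}
Fix $h$ and $\lambda>1$. With probability at least $1-n/\lambda$ over $u$,
\begin{equation}\label{eq:growth}
|x(\phi)-x(u)|^2\le2\lambda\,\Delta_u(\phi)\qquad\text{for all }\phi\in\cS .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the set of $u\in[-1,1]^n$ for which some $\psi\in\cS$ satisfies
\begin{equation}\label{eq:contact}
\ev{H_u}_\phi-\ev{H_u}_\psi\ge|x(\phi)-x(\psi)|^2/(2\lambda)\qquad\text{for all }\phi\in\cS .
\end{equation}
This set is compact. Such a $\psi$ is a minimizer, and taking $\phi=\psi_u$ shows that $x(\psi)=x(u)$. So \eqref{eq:growth} holds on $\mathcal U$.

Define $\Lambda(u)=u-x(u)/\lambda$. For $u,w\in\mathcal U$, equations \eqref{eq:mono} and \eqref{eq:growth} give
\[
(w-u)\cdot(x(w)-x(u))\ge|x(w)-x(u)|^2/\lambda .
\]
Expanding the square now shows that $|\Lambda(w)-\Lambda(u)|\le|w-u|$. Hence $\mathrm{vol}\,\Lambda(\mathcal U)\le\mathrm{vol}\,\mathcal U$.

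Take any $y\in[-1+1/\lambda,1-1/\lambda]^n$. Let $\psi$ minimize $\ev{H_y}_\psi-|x(\psi)|^2/(2\lambda)$ over $\cS$, and put $u=y+x(\psi)/\lambda\in[-1,1]^n$. For every $\phi\in\cS$,
\[
\ev{H_u}_\phi-\ev{H_u}_\psi\ge\frac{|x(\phi)|^2-|x(\psi)|^2}{2\lambda}-\frac{x(\psi)\cdot(x(\phi)-x(\psi))}{\lambda},
\]
and this is \eqref{eq:contact}. So $u\in\mathcal U$ and $\Lambda(u)=y$. It follows that $\mathcal U$ has probability at least $(1-1/\lambda)^n\ge1-n/\lambda$.
\end{proof}

\subsection{Comparison with a simulated oracle}

Let $z$ be uniform on $[-\ell,\ell]^n$ and independent of everything else. Put
\[
w=u+z,\qquad \sigma=z\cdot x(w).
\]
We will simulate the oracle from the blurred field $w$ and the real number $\sigma$. The role of $\sigma$ is to account for the dependence of the minimum energy on $u$. These data do not suffice for optimization, even though $\sigma$ is given exactly.

\begin{lemma}\label{lem:guess}
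If $\phi\in\cS$ is a function of $(h,\mathcal C,w,\sigma)$ and independent randomness, then
\[
\Pr[\mathcal G\text{ and }\Delta_u(\phi)\le\epsilon]\le n2^{-d}.
\]
\end{lemma}
\begin{proof}
Condition on $h$, $\mathcal C$, $w$ and the independent randomness. Then $u$ is uniform on the box $\mathcal C\cap(w+[-\ell,\ell]^n)$, whose side lengths we call $\ell_j$. With $a=x(w)$, the state $\phi$ is a function of $\zeta=a\cdot u$. Let $k$ maximize $|a_k|\ell_k$.

For each $\zeta$, take the set $I$ from Lemma \ref{lem:pin} and delete one element, choosing $k$ if it is present. This gives a set $A_\zeta$ which confines $d$ coordinates, other than $u_k$, to a ball of radius $R$. The event in the lemma implies $u\in A_{a\cdot u}$. For fixed $\zeta$, (F5) gives
\[
\Pr[u\in A_\zeta]\le b:=\Big(\frac{2\pi eR^2}{d}\Big)^{d/2}\sum_{|I'|=d}\ \prod_{j\in I'}\frac1{\ell_j}.
\]
If $a=0$, then $\zeta$ is constant and $\Pr[u\in A_{a\cdot u}]\le b$. Otherwise, given the coordinates other than $u_k$, the variable $\zeta$ has density at most $1/(|a_k|\ell_k)$. Its whole range is an interval of length $\sum_j|a_j|\ell_j\le n|a_k|\ell_k$. Integrating over this interval gives $\Pr[u\in A_{a\cdot u}]\le nb$.

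It remains to average $b$. The $\ell_j$ are independent. The pair $(\mathcal C_j,w_j)$ has density $\ell_j/(4\ell)$, and for each of the $2/\ell$ intervals $\mathcal C_j$ this density is positive on a set of length $3\ell$. So $\E[1/\ell_j]=3/(2\ell)$. Using $\binom nd\le(en/d)^d$, the bound $d\ge\gamma n/2$ and \eqref{eq:ell}, we find
\[
\E\,b\le\Big(\sqrt{\frac{2\pi eR^2}{d}}\cdot\frac{3en}{2d\ell}\Big)^d\le\Big(\frac{3e\sqrt{24\pi eL}}{\gamma^{5/2}K}\Big)^d\le2^{-d}.\qedhere
\]
\end{proof}

Consider an algorithm with a warm start and boundedly many queries. Let $\mathbb P$ be the joint law of $(h,u,z)$ and its run with the true oracle. Let $\mathbb Q$ be the same law when the answers are simulated from $(h,w,\sigma)$. We allow both runs to be aborted by a common rule, which may depend on $(h,u,z)$.

\begin{lemma}\label{lem:change}
Let $S$ be the event that $\mathcal G$ holds, the run is not aborted, and the output has excess energy at most $\epsilon$. If $\mathbb P(S)\ge1/5$, then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\Omega(n)$.
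\end{lemma}
\begin{proof}
Lemma \ref{lem:guess} applies to the simulated run without the abort rule. Aborting can only shrink $S$, so $\mathbb Q(S)\le n2^{-d}$. By (F2), the relative entropy is at least $(d\ln2-\ln n)/5-\ln2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}: zeroth-order lower bound}

\subsubsection{Bounding the number of queries}
Let $\mathcal A$ be a zeroth-order $(\epsilon,\infty,W)$-algorithm with $W<\infty$. Choose $t_*$ uniformly from $\{1,\dots,\lfloor2W/\epsilon\rfloor+1\}$. Stop $\mathcal A$ just before query $t_*$ and output the trial state of that query. If $\mathcal A$ halts earlier, keep its output.

In a successful run of $\mathcal A$, at most $W/\epsilon$ queries have excess energy above $\epsilon$. So with probability at least $1/3$, the new algorithm spends at most $W$ and outputs a state of excess energy at most $\epsilon$. It always makes at most $2W/\epsilon$ queries. We work with this algorithm.

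\subsubsection{The simulation}
Put $\rho=z\cdot(x(w)-x(u))$, which is nonnegative by \eqref{eq:mono}. Since $\E[z\cdot x(u)]=0$, Lemma \ref{lem:smooth} gives $\E\rho\le n\ell^2/3$. Let $\mathcal E$ be the event that $\mathcal G$ holds, that \eqref{eq:growth} holds with $\lambda=30n$, and that $\rho\le10n\ell^2$. Each of the three conditions fails with probability at most $1/30$.

We abort at the start if $\mathcal E$ fails. We also abort just before any query that would raise $\sum_t\Delta_u(\psi_t)$ above $W$. Then $\mathbb P(S)\ge1/3-1/10>1/5$.

The simulator answers a query at $\psi$ by $\pm E$ with mean $\ev{H_w}_\psi+\sigma$. The true mean is $\ev{H_w}_\psi+z\cdot x(\psi)$. The difference is
\[
z\cdot(x(\psi)-x(w))=z\cdot(x(\psi)-x(u))-\rho .
\]
Its magnitude is at most $2n\ell\le0.2n$. So the simulator is well defined and \eqref{eq:kl0} applies.

\subsubsection{Completing the proof}
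Let $\psi_1,\psi_2,\dots$ be the trial states of the true run, cut off by the budget rule alone. By (F2) and \eqref{eq:kl0},
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac2{n^2}\,\E\Big[\mathbf 1_{\mathcal E}\sum_t\big(z\cdot(x(\psi_t)-x(u))\big)^2\Big]+\frac2{n^2}\cdot\frac{2W}{\epsilon}\,(10n\ell^2)^2 .
\]
In the first term, enlarge $\mathcal E$ to the event \eqref{eq:growth}, which does not involve $z$. The vector $z$ is independent of $(h,u,\psi_1,\psi_2,\dots)$, and its covariance is $(\ell^2/3)I$. Averaging over $z$ and then applying \eqref{eq:growth} bounds the expectation by
\[
\frac{\ell^2}{3}\cdot2\lambda\cdot\E\sum_t\Delta_u(\psi_t)\le20\,n\ell^2W .
\]
Since $n\ell^2=O(\epsilon)$, we conclude that $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\epsilon W/n^2)$. Lemma \ref{lem:change} now gives $W=\Omega(n^3/\epsilon)$.

For the bound on $T$, cut the original algorithm off after $T$ queries. Simulate with the zeroth-order oracle of $H_w$, and use no abort rule. The means differ by $z\cdot x(\psi_t)$, whose mean square under $\mathbb P$ is at most $n\ell^2/3$. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\epsilon T/n^2)$, and Lemmas \ref{lem:G} and \ref{lem:change} give $T=\Omega(n^3/\epsilon)$. \qed

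\subsection{Proof of Theorem \ref{thm:general}: lower bound for all orders}\label{sec:general}

Suppose an algorithm makes at most $T$ queries and reaches precision $\epsilon$ with probability at least $1/3$. Simulate with the oracle of $H_w$. As observed in \cite{HN}, the hidden field enters a query of any order through at most one coin flip. Indeed, $X_j$ and $Z_j$ have the same support, and the total weight of these two terms does not depend on $u$. So $u$ affects only the choice between them, once this pair has been selected. That choice can be encoded as a $\pm h_j^M$-valued variable, with mean $u_j$ for the true oracle and $w_j$ for the simulator.

By (F1) and data processing, each answer has relative entropy at most $\ell^2/(4-1.1^2)\le\ell^2$. Lemmas \ref{lem:G} and \ref{lem:change} give $T\ell^2=\Omega(n)$. Thus $T>c_2n^2/\epsilon$ for some $c_2>0$ depending only on $J$. This proves the first claim, for every precision $\epsilon\le c_1n$.

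Now take an $(\epsilon,\infty,W)$-algorithm without a warm start, where $\epsilon\le c_1^2n$. Let $\psi_t$ be its $t$th trial state, or its output if it halts earlier. For integers $t$ between $c_2n/c_1$ and $c_2n^2/\epsilon$, put $\epsilon_t=c_2n^2/t\in[\epsilon,c_1n]$. These numbers have sum $\Sigma=\Omega(n^2\log(n/\epsilon))$. The state $\psi_t$ is produced with fewer than $t$ queries, so the previous paragraph gives $\Pr[\Delta_u(\psi_t)\le\epsilon_t]<1/3$. By Markov's inequality,
\[
\Pr\Big[\sum_t\epsilon_t\mathbf 1\{\Delta_u(\psi_t)\le\epsilon_t\}\ge\Sigma/2\Big]<2/3 .
\]
Some successful run therefore lies outside this event. In that run, every $t$ with $\Delta_u(\psi_t)>\epsilon_t$ is an actual query, because the output has excess energy at most $\epsilon$. Hence $W>\Sigma/2$. \qed

\section{Conclusion and open questions}\label{sec:open}

In a random field, the advantage that Harrow and Napp found for independent qubits is present for every interaction of bounded strength. Measured in queries, it is exactly a factor of order $n$. Measured in excess energy, it is the difference between $1/\epsilon$ and $\mathrm{polylog}(1/\epsilon)$.

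Our zeroth-order bounds on excess energy agree in $\epsilon$ but differ by a factor of $n$. The lower bound uses $\lambda=\Theta(n)$ in Lemma \ref{lem:growth}, which allows for distant valleys of nearly optimal energy. We do not know whether a zeroth-order algorithm can exploit such valleys. If it can, the power of $n$ may depend on the interaction. The first-order bounds on excess energy differ by $\log^2(n/\epsilon)$.

Our lower bounds remain valid if $V$ and $h$ are hidden too, but Algorithm 1 needs to know them. We leave open whether polylogarithmic excess energy is possible at first order when every coupling is hidden and randomly perturbed.

Finally, Algorithm 1 solves $O(\log(n/\epsilon))$ minimization problems with known Hamiltonians. It would be useful to identify the interactions for which an efficient local search, such as stochastic gradient descent, achieves the same bounds.

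\end{document}
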